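\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{cond}{Condition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\M{{\mathfrak M}}
\def\cM{{\mathcal M}}
\def\cU{{\mathcal U}}
\def\cT{{\mathcal T}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cL{{\mathcal L}}
\def\cS{{\mathcal S}}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\1{{\mathbf 1}}
\def\n{{\mathbf n}}
\def\eps{\varepsilon}

\title{Sharp bounds on return times for a storage model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the storage model of Menshikov, Sisko and Vachkovskaia, each item arrives at a neighborhood of nodes and is stored at one of them. They proved that, in the stable regime, the return time to the flat shape has some exponential moment under Join the Shortest Queue (JSQ). We show how far this can be improved, for stable models with at least two neighborhoods. There is an explicit relative entropy $I$ such that no rule, even one that knows all future arrivals, makes the tail of the return time smaller in order than $m^{-3/2}e^{-Im}$. JSQ attains this order for returns to a sufficiently large finite set of shapes. For returns to the flat shape itself, a policy that sees the whole system attains it when the arrival rates are bounded below and $I$ is small enough. Local policies can fall short. On every connected bipartite graph with $n\ge4$ nodes we give rates, bounded below and with $I\to0$, for which all local policies have exponent $o(I)$ and JSQ has exponent $O(I^s)$ for every $s<(n-1)/2$.
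\end{abstract}

\section{Description of the model}

Lyapunov functions often show that the return times of a stable network have an exponential moment, but they seldom give the best one. For returns to large finite sets, the best exponent is determined by the essential spectral radius (see Malyshev and Spieksma~\cite{MS}), which is hard to compute beyond dimension two. For Jackson networks, for example, Ignatiouk-Robert and Tibi~\cite{IT} give upper and lower bounds that agree for special classes of networks. When the routing can be chosen, one can also ask which policy has the best exponent. We study both questions for the storage model of Menshikov, Sisko and Vachkovskaia~\cite{MSV}.

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of nodes. It is covered by distinct non-empty neighborhoods $S_1,\dots,S_K$. Neighborhood $S_i$ receives a Poisson stream of items of rate $\lambda_i>0$, the streams are independent, and $\sum_i\lambda_i=1$. Each item is stored for ever at a node of its neighborhood. As in~\cite{MSV}, return times are counted in arrivals. The \emph{shape} $X_m$ is the vector of loads after $m$ arrivals, with the average load subtracted from each coordinate. We write
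\[
\tau_A=\inf\{m>0:X_m\in A\},\qquad \tau=\tau_{\{0\}}.
\]

Let $\cU$ be the family of non-empty proper subsets of $V$. The items that must be stored in $U$ arrive at rate
\[
\lambda(U)=\sum_{i:\,S_i\subset U}\lambda_i .
\]

\begin{cond}\label{stable}
We have $K\ge2$, and $\lambda(U)<|U|/n$ for all $U\in\cU$.
\end{cond}

Apart from excluding the trivial case $K=1$, this is the hypothesis of Theorem~3.1 of~\cite{MSV}; see Remark~\ref{equiv}. That theorem shows that under JSQ we have $\E_xe^{c\tau}<\infty$ for some unspecified $c>0$, and that JSQ minimizes the expected squared norm of the shape one step ahead. Our results are stated in terms of
\begin{equation}\label{defI}
I=\min_{U\in\cU}H\Bigl(\frac{|U|}{n},\lambda(U)\Bigr),\qquad
H(u,l)=u\log\frac ul+(1-u)\log\frac{1-u}{1-l},
\end{equation}
where $H(u,0)=\infty$. Under Condition~\ref{stable}, $0<I<\infty$.

A single set $U$ that receives more than its share of forced arrivals keeps the shape away from $0$, and this quickly gives $c\le I$ for every policy. The main work is to show that nothing else matters: not the overload of several sets in turn, and not routing decisions that later prove wrong. We prove this, up to a constant factor in the tail, for JSQ and a large finite target. When the target is the single point $0$, we prove it near the boundary of the stability region for a different policy, and we show that local policies cannot in general replace that policy.

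Large deviations for such networks have mostly been studied for overflow events; see Alanyali and Hajek~\cite{AH}, Foley and McDonald~\cite{FM} and Puhalskii and Vladimirov~\cite{PV}. Venkataramanan and Lin~\cite{VL} derive optimal overflow exponents from the minimization of a Lyapunov drift, and Banerjee, Kanoria and Qian~\cite{BKQ} find optimal loss exponents governed by subsets of nodes. Those exponents concern the height of an excursion, whereas ours concern its length. For two-node neighborhoods, local and global rules have been compared through the load gap on large graphs; see Bansal and Feldheim~\cite{BF}, and Okechukwu~\cite{O} for lower bounds on monotone local rules. In our comparison the graph is fixed and the local rule is arbitrary.

Section~\ref{notation} contains the definitions and a family of examples, Section~\ref{results} the results, and Section~\ref{proofs} the proofs.

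\section{Notations and definitions}\label{notation}

For $x\in\R^n$ and $U\subset V$ put $x(U)=\sum_{j\in U}x_j$, and let $|x|$ be the Euclidean norm. Let
\[
\M=\{x\in\R^n:x(V)=0\},\qquad \pi=(1/n,\dots,1/n),\qquad \bar e_j=e_j-\pi,
\]
where $e_j$ is the $j$-th coordinate vector. Storing an item at $j$ adds $\bar e_j$ to the shape. The state space is the lattice $\cM\subset\M$ generated by the $\bar e_j$. We write $\P_x$, $\E_x$ for the process started at $x\in\cM$.

\begin{df}
A \emph{routing policy} gives, for each shape and each $i$, the distribution on $S_i$ of the node that stores an item arriving at $S_i$. It is \emph{local} if this distribution depends only on the load differences within $S_i$. A \emph{strategy} may also use the past of the process. An \emph{offline rule} may use the entire sequence of arrivals, including the future ones.
\end{df}

JSQ is the local policy that chooses the first node of least load in the neighborhood.

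\begin{df}
The \emph{exponent} of a routing policy $P$ is
\[
c(P)=\sup\{c>0:\E_xe^{c\tau}<\infty\text{ for all }x\in\cM\},\qquad \sup\emptyset=0 .
\]
\end{df}

We call $\nu\in\R^n$ a \emph{feasible law} if, for some choice of distributions on the neighborhoods, the next item is stored at $j$ with probability $\nu_j$. The mean jump of the shape is then $\nu-\pi$. By the supply--demand form of the max-flow min-cut theorem~\cite{FF}, a vector with $\nu(V)=1$ is feasible if and only if
\begin{equation}\label{feas}
\nu(U)\ge\lambda(U)\quad\text{for all }U\in\cU .
\end{equation}

\begin{rmk}\label{equiv}
In~\cite{MSV} it is assumed that the model is connected, so that each $U\in\cU$ is cut by a neighborhood meeting both $U$ and $V\setminus U$, and that $\pi$ can be realized with all routing probabilities positive. This implies $\lambda(U)<\pi(U)$ for $U\in\cU$. Conversely, these inequalities give $\lambda(U)+\lambda(V\setminus U)<1$, so each $U$ is cut. They also put $\pi$ in the interior of the set of feasible laws, so $\pi$ is a proper mixture of a feasible law and the law obtained by splitting each stream evenly.
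\end{rmk}

\begin{ex}\label{bip}
Take a connected bipartite graph with parts $V_-$, $V_+$ and edge set $\cE$, and let $0<\eps\le n^{-2}/2$. The neighborhoods are the edges and the single nodes. Each edge has rate $n^{-2}$, and $\{j\}$ has rate
\[
\frac1n-(n^{-2}-\eps)\deg j\quad(j\in V_-),\qquad \frac1n-\eps\deg j\quad(j\in V_+).
\]
All rates are at least $n^{-2}$. The difference $\pi(U)-\lambda(U)$ is a sum over the edges with exactly one end in $U$. An edge contributes $\eps$ if that end is in $V_+$, and $n^{-2}-\eps$ otherwise. So the difference is at least $\eps$, and it equals $\eps|\cE|$ for $U=V_+$. Hence Condition~\ref{stable} holds and $I\asymp\eps^2$ as $\eps\to0$.
\end{ex}

\section{Tails of the return times}\label{results}

We begin with the bound that no rule can beat.

\begin{theo}\label{lower}
Assume Condition~\ref{stable}. There is $c_0>0$ such that every finite non-empty $A\subset\cM$ contains a point $x$ for which every offline rule satisfies
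\[
\P_x(\tau_A>m)\ge c_0\,m^{-3/2}e^{-Im},\qquad m\ge1 .
\]
In particular, $c(P)\le I$ for every routing policy $P$.
\end{theo}

JSQ uses neither the future nor the arrival rates. Nevertheless, for large targets it meets this bound up to a constant factor.

\begin{theo}\label{jsq}
Assume Condition~\ref{stable}. There is $R=R(n,I)$ such that, under JSQ, for every $A\supset\{y\in\cM:|y|\le R\}$ and every $x\in\cM$,
\[
\P_x(\tau_A>m)\le C(x)\,m^{-3/2}e^{-Im},\qquad m\ge1,
\]
where $C(x)<\infty$ depends on $x$ and the model. For $I\le1$ one can take $R=C_nI^{-1/2}$, with $C_n$ depending only on $n$.
\end{theo}

The other stabilizing policy of~\cite{MSV}, the perturbed equilibrium policy, does not have this property. Its routing probabilities are bounded away from $0$, so the proof of Theorem~\ref{lower} applies to it with $\lambda(U)$ replaced by a slightly larger number.

Near the boundary of the stability region, the bound is sharp for $\tau$ itself.

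\begin{theo}\label{origin}
For each $n\ge2$ and $\lambda_*>0$ there is $I_0>0$ with the following property. If a model on $n$ nodes satisfies Condition~\ref{stable}, $\min_i\lambda_i\ge\lambda_*$ and $I\le I_0$, then there is a routing policy, equal to JSQ outside a finite set, such that for every $x\in\cM$
\[
\P_x(\tau>m)\le C(x)\,m^{-3/2}e^{-Im},\qquad m\ge1,
\]
where $C(x)<\infty$ depends on $x$ and the model. For such models, $\max_Pc(P)=I$.
\end{theo}

\begin{rmk}
Some restriction on the model is needed here. Let $n=6$ and let the neighborhoods be all pairs, with equal rates. The minimum in~\eqref{defI} is attained at $|U|=5$, and $I=\frac16\log\frac{3125}{2048}$. From $0$, a return is possible only at multiples of $6$. The last item must then go to one particular node, which lies in its neighborhood with probability $1/3$. Thus $\P_0(\tau>6k)\ge(2/3)^k$, and $c(P)\le\frac16\log\frac32<I$ for every $P$.
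\end{rmk}

The policy in Theorem~\ref{origin} looks at the whole shape. Our last result shows that local information is not enough.

\begin{theo}\label{local}
In Example~\ref{bip}, fix the graph, suppose that $n\ge4$, and let $\eps\to0$. Then
\begin{itemize}
\item[(i)] $\sup\{c(P):P\text{ is a local routing policy}\}=o(I)$;
\item[(ii)] $c(\mathrm{JSQ})=O(I^{s})$ for every $s<(n-1)/2$.
\end{itemize}
\end{theo}

By Theorem~\ref{origin}, the best exponent in these examples is exactly $I$ for small $\eps$. So the one-step optimality of JSQ proved in~\cite{MSV} is compatible with losing an arbitrarily high power of $I$, as $n$ grows. We do not know whether the bound in (ii) holds for all local policies.

\section{Proofs}\label{proofs}

Section~\ref{prelim} recalls two facts about random walks. In Section~\ref{s:jsq} we prove Theorem~\ref{lower}, construct a Lyapunov function with the exact rate $I$, and deduce Theorem~\ref{jsq}. Sections~\ref{s:origin} and~\ref{s:local} treat Theorems~\ref{origin} and~\ref{local}. The letters $c$ and $C$ denote positive constants that may change from line to line.

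\subsection{Preliminaries}\label{prelim}

Let $Z_m$ be a real random walk with i.i.d.\ steps and $Z_0=0$. A finite sequence with positive sum has a cyclic shift all of whose partial sums are positive: start just after the last minimum of the partial sums. This classical cycle lemma gives
\begin{equation}\label{cycle}
\P(Z_1>0,\dots,Z_m>0)\ge m^{-1}\P(Z_m>0).
\end{equation}
The next estimate is the case of unit intervals in Lemma~2.2 of~\cite{AS}.

\begin{theo}\label{ballot}
If the steps have mean zero and finite positive variance, there is $C$ such that for all $y,z\ge0$ and $m\ge1$
\[
\P\Bigl(\min_{i\le m}(y+Z_i)\ge0,\ z\le y+Z_m\le z+1\Bigr)\le C(1+y)(1+z)m^{-3/2}.
\]
\end{theo}

\subsection{Proofs of Theorems~\ref{lower} and~\ref{jsq}}\label{s:jsq}

Let $N_m(U)$ be the number of items, among the first $m$, whose neighborhood is contained in $U$. It is binomial with parameters $m$ and $\lambda(U)$.

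\begin{proof}[Proof of Theorem~\ref{lower}]
Let $U$ attain the minimum in~\eqref{defI}, put $u=|U|/n$, and let $x$ maximize $x(U)$ over $A$. Under any rule, $X_m(U)\ge x(U)+N_m(U)-um$. So $\tau_A>m$ whenever $N_i(U)>ui$ for $1\le i\le m$. By~\eqref{cycle} and Stirling's formula,
\[
\P_x(\tau_A>m)\ge m^{-1}\P\bigl(N_m(U)=\lfloor um\rfloor+1\bigr)\ge c_0m^{-3/2}e^{-Im}.\qedhere
\]
\end{proof}

For the upper bound we use a sum of exponentials, one for each possible bottleneck, arranged so that the terms with an unfavorable drift are dominated by the others. This scheme is used for Jackson networks in~\cite{IT}. Here it gives the exact rate in every model, because of the concavity established in Lemma~\ref{concave}.

For $0<u<1$, let $l=l(u)\in(0,u)$ solve $H(u,l)=I$, and put
\[
t=t(u)=\log\frac{u(1-l)}{l(1-u)}>0 .
\]
Direct substitution gives
\begin{equation}\label{tilt}
l\,e^{t(1-u)}=u\,e^{-I},\qquad (1-l)e^{-tu}=(1-u)e^{-I}.
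\end{equation}
Write $l_k=l(k/n)$ and $t_k=t(k/n)$ for $0<k<n$, and set $l_0=0$, $l_n=1$. Since $H(u,\cdot)$ decreases on $(0,u)$, we have $\lambda(U)\le l_{|U|}$ for all $U$. As $I\to0$ with $u$ fixed,
\begin{equation}\label{asym}
u-l(u)\sim\sqrt{2Iu(1-u)},\qquad t(u)\sim\sqrt{\frac{2I}{u(1-u)}} .
\end{equation}

\begin{lm}\label{concave}
On $(0,1)$ the function $l$ is convex and the function $g=1/t$ is strictly concave.
\end{lm}

\begin{proof}[Proof of Lemma~\ref{concave}]
Relative entropy is jointly convex, and $l$ is the lower boundary of the convex set $\{H\le I\}$. This proves the first claim.

Eliminating $l$ from~\eqref{tilt} gives $tu+\log(1-u+ue^{-t})=I$. Differentiating in $u$, we get
\[
\frac{g'}{g}=-\frac{t'}{t}=\frac{\mu}{u}-\frac{1-\mu}{1-u},\qquad\text{where }\ \mu=\mu(t)=\frac1{1-e^{-t}}-\frac1t .
\]
A second differentiation yields
\[
u^2(1-u)^2\,\frac{g''}{g}=t\mu'(t)(u-\mu)-\mu(1-\mu).
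\]
Now $\mu$ and $\mu'$ are the mean and the variance of the density proportional to $e^{ts}$ on $[0,1]$. So $1/2<\mu<1$ and $0<\mu'\le1/4$. The formula for $\mu$ also gives $\mu'\le t^{-2}$. Therefore $0<t\mu'\le1/2<\mu$. As $u-\mu<1-\mu$, we conclude that $g''<0$.
\end{proof}

For $x\in\M$ define
\[
h_U(x)=t_{|U|}\,x(U),\qquad h(x)=\max_{U\in\cU}h_U(x).
\]
Until the end of the proof of Lemma~\ref{moment}, all constants depend only on $n$ and $\max(I,1)$. By~\eqref{asym},
\begin{equation}\label{norm}
c\sqrt I\,|x|\le h(x)\le C\sqrt I\,|x| .
\end{equation}
Say that $U\in\cU$ is \emph{separated} at $x$ if $x_j>x_k$ for all $j\in U$ and $k\notin U$. In that case $x(U)>0$, and JSQ stores the next item in $U$ only if its neighborhood is contained in $U$.

\begin{lm}\label{sep}
There is a constant $\gamma\in[1/2,1)$ such that $h_U(x)\le\gamma h(x)$ whenever $U$ is not separated at $x\in\M$. In particular, for $x\ne0$, every set attaining the maximum $h(x)$ is separated.
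\end{lm}

\begin{proof}[Proof of Lemma~\ref{sep}]
Let $g_k=1/t_k$ for $0<k<n$, and $g_0=g_n=0$. By Lemma~\ref{concave}, each ratio $(g_{k-1}+g_{k+1})/(2g_k)$ is less than $1$. These ratios are continuous in $I$. As $I\to0$ they converge to the corresponding ratios for $\sqrt{u(1-u)}$, which are also less than $1$. So they are bounded by a constant $\gamma\in[1/2,1)$.

If $|U|=k$ and $U$ is not separated, pick $i\in U$ and $j\notin U$ with $x_i\le x_j$. Then
\[
2x(U)\le x(U\setminus\{i\})+x(U\cup\{j\})\le(g_{k-1}+g_{k+1})h(x)\le2\gamma g_kh(x).\qedhere
\]
\end{proof}

From now on, $\beta=(1+\gamma)/2$.

\begin{lm}\label{moment}
There are constants $a$ and $C_1$ such that, under JSQ, the set $A_0=\{x\in\cM:h(x)\le a\}$ satisfies
\[
\E_xe^{I\tau_{A_0}}\le C_1e^{h(x)}\quad\text{for all }x\in\cM .
\]
\end{lm}

\begin{proof}[Proof of Lemma~\ref{moment}]
Let
\[
\psi(z)=e^z-e^{\beta z}+e^{\gamma z},\qquad W(x)=\sum_{U\in\cU}\psi(h_U(x)).
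\]
The inequality between arithmetic and geometric means gives $\psi(z)\ge e^z/2$ and $\psi''(z)\ge(2\gamma-\beta^2)e^{\beta z}>0$. Thus $e^{h}/2\le W\le Ce^h$, and $W$ is convex and invariant under permutations of the nodes.

If $x_j\le x_k$, then $x+\bar e_j$ is a convex combination of $x+\bar e_k$ and the vector obtained from it by exchanging coordinates $j$ and $k$. Hence $W(x+\bar e_j)\le W(x+\bar e_k)$. It follows that JSQ minimizes $\E_xW(X_1)$, so it is enough to bound this expectation for one convenient feasible law.

Fix $x\neq0$, list the nodes by decreasing load, and let $\nu$ give mass $l_k-l_{k-1}$ to the $k$-th node. Since $l$ is convex, $l(0+)=0$ and $l(1-)\le1$, these masses are non-decreasing in $k$. So $\nu(U)\ge l_{|U|}\ge\lambda(U)$ for all $U$, and $\nu$ is feasible. Moreover $\nu(U)=l_{|U|}$ if $U$ is separated, and $|\nu-\pi|\le C\sqrt I$.

Let $J$ have law $\nu$, and put $\zeta_U=h_U(\bar e_J)$ and $\phi_U(s)=\E e^{s\zeta_U}$. Then $c\sqrt I\le|\zeta_U|\le C\sqrt I$ and $|\E\zeta_U|\le CI$. Therefore
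\[
|\phi_U(s)-e^{-I}|\le CI,\qquad \phi_U''(s)\ge cI\qquad(0\le s\le1).
\]
If $U$ is separated, then~\eqref{tilt} gives $\phi_U(1)=e^{-I}$ and $\phi'_U(1)=0$, and hence $\phi_U(\beta)\ge e^{-I}+cI$.

The contribution of $U$ to $\E W(x+\bar e_J)-e^{-I}W(x)$ is
\[
e^{h_U}\bigl(\phi_U(1)-e^{-I}\bigr)-e^{\beta h_U}\bigl(\phi_U(\beta)-e^{-I}\bigr)+e^{\gamma h_U}\bigl(\phi_U(\gamma)-e^{-I}\bigr).
\]
If $U$ is not separated, this is at most $CIe^{\gamma h}$ by Lemma~\ref{sep}. If $U$ is separated, it is at most $CIe^{\gamma h}-cIe^{\beta h_U}$. Some separated set has $h_U=h$. So under JSQ
\[
\E_xW(X_1)-e^{-I}W(x)\le I\bigl(Ce^{\gamma h(x)}-ce^{\beta h(x)}\bigr),
\]
which is negative when $h(x)$ exceeds a constant $a$.

For $x\notin A_0$, the process $e^{Im}W(X_m)$ stopped at $\tau_{A_0}$ is thus a supermartingale. Since $W\ge1/2$, we get $\E_xe^{I\tau_{A_0}}\le2W(x)$. For $x\in A_0$, condition on the first step.
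\end{proof}

The next lemma turns a finite moment at the exponent $I$ into the sharp tail. Its constants may depend on the model and the policy.

\begin{lm}\label{tail}
Consider a routing policy equal to JSQ outside a finite set. Let $A$ be finite, and suppose that $\E_xe^{I\tau_A}<\infty$ for all $x$. Then $\P_x(\tau_A>m)\le C(x)m^{-3/2}e^{-Im}$ for all $x$ and $m\ge1$.
\end{lm}

\begin{proof}[Proof of Lemma~\ref{tail}]
Put $\omega_m=(1+m)^{-3/2}$ and $Z^U_m=t_{|U|}(N_m(U)-m\pi(U))$. We claim that for $y\ge0$ and $m\ge0$
\begin{equation}\label{free}
\E\Bigl[e^{\beta(y+Z^U_m)};\ \min_{i\le m}(y+Z^U_i)\ge0\Bigr]\le C(1+y)e^{y}\,\omega_me^{-Im}.
\end{equation}
The left side increases with the success probability $\lambda(U)$, so we may raise that probability to $l_{|U|}$. By~\eqref{tilt}, the density $e^{Z^U_m+Im}$ then changes it to $\pi(U)$, which makes the walk centered. In terms of the new measure, the left side is $e^{y-Im}$ times the expectation of $e^{-(1-\beta)(y+Z^U_m)}$ on the same event. Summing Theorem~\ref{ballot} over integers $z\ge0$ proves~\eqref{free}.

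We first treat $B=\{x\in\cM:h(x)\le b\}$, where $b$ is so large that $B$ contains $A$ and all shapes at which the policy differs from JSQ. Fix $x\notin B$ and put
\[
a_m=e^{Im}\,\E_x\bigl[e^{\beta h(X_m)};\tau_B>m\bigr].
\]
On $\{\tau_B>m\}$, choose $U$ with $h_U(X_m)=h(X_m)$. It is separated at $X_m$. Let $s\le m$ be the least time such that $U$ is separated at each of $X_s,\dots,X_m$. Then
\[
0<h_U(X_i)=h_U(X_s)+Z^U_i-Z^U_s,\qquad s\le i\le m .
\]
If $s\ge1$, Lemma~\ref{sep} at time $s-1$ gives $h_U(X_s)\le\gamma h(X_{s-1})+C$. Now sum over $U$ and $s$, and apply~\eqref{free} to the arrivals after time $s$. We take $y=h(x)$ if $s=0$, and $y=\gamma h(X_{s-1})+C$ otherwise. This gives
\begin{align*}
a_m&\le C(x)\omega_m+C\sum_{s=1}^m\omega_{m-s}e^{Is}\,
\E_x\bigl[(1+h(X_{s-1}))e^{\gamma h(X_{s-1})};\tau_B>s-1\bigr]\\
&\le C(x)\omega_m+\eps_b\sum_{s=1}^m\omega_{m-s}a_{s-1},
\end{align*}
where $\eps_b=C\sup_{z>b}(1+z)e^{-(\beta-\gamma)z}\to0$ as $b\to\infty$. Since $\sum_{s=1}^m\omega_{m-s}\omega_{s-1}\le C\omega_m$, induction gives $a_m\le2C(x)\omega_m$ once $b$ is large. Fix such a $b$. Conditioning on the first step when $x\in B$, we obtain
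\begin{equation}\label{tailB}
e^{Im}\P_x(\tau_B>m)\le C(x)\omega_m\quad\text{for all }x\in\cM .
\end{equation}

To pass from $B$ to $A$, define matrices and vectors indexed by the finite set $B\setminus A$:
\[
q_m(x,y)=e^{Im}\P_x(\tau_B=m,X_m=y),\qquad f_m(x)=e^{Im}\P_x(\tau_B>m).
\]
Their entries are at most $C\omega_m$. Let $Q=\sum_mq_m$. The sum of row $x$ of $Q^k$ is at most $\E_x[e^{I\tau_A};\tau_A>k]$, which tends to $0$. Hence $\|Q^k\|\le C\vartheta^k$ for some $\vartheta\in(0,1)$. Splitting the path at its visits to $B$, we have for $x\in B\setminus A$
\[
e^{Im}\P_x(\tau_A>m)=\sum_{k\ge0}\ \sum_{m_0+\dots+m_k=m}(q_{m_1}\cdots q_{m_k}f_{m_0})(x).
\]
In each term some index is at least $m/(k+1)$. Bound the entries of that factor by $C(k+1)^{3/2}\omega_m$ and sum freely over the other indices. The total is at most $C\omega_m\sum_k(k+1)^{5/2}\vartheta^k$. For any other starting point, split once more at $\tau_B$ and use~\eqref{tailB}.
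\end{proof}

\begin{proof}[Proof of Theorem~\ref{jsq}]
Lemmas~\ref{moment} and~\ref{tail} give the bound for $A_0$, and hence for every larger set. By~\eqref{norm}, $A_0$ lies in a ball of radius $CI^{-1/2}$, where $C$ depends only on $n$ and $\max(I,1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{origin}}\label{s:origin}

When $I$ is small, the shape can be moved quickly only along a certain cone, and such moves are slow to undo. Our strategy therefore waits until $0$ can be reached by a quick move, and only then makes it.

Consider any sequence of models on $n$ nodes that satisfy Condition~\ref{stable}, with $\min_i\lambda_i\ge\lambda_*$ and $I\to0$. It suffices to prove the conclusion for all late terms of some subsequence. So we may assume that the neighborhoods are fixed and that $\lambda_i\to\lambda^0_i>0$. Limits below are taken along the sequence, and assertions refer to its late terms. Put
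\[
\cT=\{U\in\cU:\lambda^0(U)=\pi(U)\},\qquad
\cC=\{z\in\M:z(U)\ge0\text{ for all }U\in\cT\}.
\]
Since $I\to0$, the family $\cT$ is non-empty. The set function $\pi(U)-\lambda^0(U)$ is non-negative and submodular, so $\cT\cup\{\emptyset,V\}$ is closed under unions and intersections.

Let $\nu^*$ be the law obtained by splitting each stream evenly at rates $\lambda^0$. Every $U\in\cU$ is cut by a neighborhood, so $\nu^*(U)>\lambda^0(U)$. By~\eqref{feas}, there is a fixed $r\in(0,1)$ such that the following laws are feasible:
\begin{equation}\label{laws}
\pi+z\quad(z\in\cC,\ |z|\le r),\qquad\quad \nu^*+z\quad(z\in\M,\ |z|\le r).
\end{equation}
The first lemma provides the law to be used while waiting.

\begin{lm}\label{drift}
There is $v\in\M$ with $|v|=O(\sqrt I)$ such that $\pi+v$ is feasible and $(\pi+v)(U)\le l_{|U|}$ for all $U\in\cT$.
\end{lm}

\begin{proof}[Proof of Lemma~\ref{drift}]
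Fix routing probabilities that realize $\pi$ at rates $\lambda^0$. They send only forced items into each $U\in\cT$. At rates $\lambda$ they therefore give a law $\pi-z$ with $z(U)=\pi(U)-\lambda(U)>0$ for $U\in\cT$. In particular, $z\in\cC$.

Fix finitely many generators $z^{(i)}$ of the polyhedral cone $\cC$, scaled so that each $z^{(i)}(U)$, $U\in\cT$, is either $0$ or at least $1$. Write $z=\sum_ib_iz^{(i)}$ with $b_i\ge0$, and set
\[
\Delta=\max_k(k/n-l_k)=O(\sqrt I),\qquad v=-\sum_i\min(b_i,\Delta)z^{(i)} .
\]
For $U\in\cT$ we have $\min(z(U),\Delta)\le-v(U)\le z(U)$. This gives $\lambda(U)\le(\pi+v)(U)\le l_{|U|}$. For $U\notin\cT$, inequality~\eqref{feas} holds because $v\to0$.
\end{proof}

For $z\in\M$, let $z^\circ$ be the point of least norm in $z+\cC$. Thus $z^\circ=0$ exactly when $z\in-\cC$. The next proof is the usual level-set argument for minimum-norm points; cf.~\cite{Fu}.

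\begin{lm}\label{proj}
If $z\notin-\cC$, then $h(z^\circ)\le\max_{U\in\cT}h_U(z)$.
\end{lm}

\begin{proof}[Proof of Lemma~\ref{proj}]
Let $\cT'=\{U\in\cT:z^\circ(U)=z(U)\}$. The set function $(z^\circ-z)(U)$ is additive and is non-negative on $\cT$, so $\cT'\cup\{\emptyset,V\}$ is closed under unions and intersections. By the Kuhn--Tucker conditions, $z^\circ$ is a non-negative combination of the vectors $\1_U-\pi(U)\1_V$, $U\in\cT'$.

Let $U$ attain $h(z^\circ)$. By Lemma~\ref{sep}, $z^\circ_j>z^\circ_k$ for $j\in U$ and $k\notin U$. So some $U_{jk}\in\cT'$ contains $j$ but not $k$. Then $U=\bigcup_{j\in U}\bigcap_{k\notin U}U_{jk}$ belongs to $\cT'$, and $h(z^\circ)=h_U(z)$.
\end{proof}

\begin{lm}\label{home}
For each $\eps>0$ there is $M$ with the following property. If $R\ge1$, $x\in\cM$ and $|x|\le R$, then some strategy using only the laws~\eqref{laws} brings the shape from $x$ to $0$, within $MR^2$ steps and without leaving the ball of radius $MR$, with probability at least $1-\eps$.
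\end{lm}

\begin{proof}[Proof of Lemma~\ref{home}]
We may assume that $R$ is a large integer. A \emph{trial of size $R$} has three parts. First use the law $\pi$ for $R^2$ steps. Next, put
\[
Y_s=X_{R^2+s}+(R-s)(\nu^*-\pi),\qquad 0\le s\le R,
\]
and at time $R^2+s$, $s<R$, use the law $\nu^*-rY_s/|Y_s|$ (or $\nu^*$ if $Y_s=0$). Finally use $\pi$ for $R$ more steps.

By the central limit theorem, $\P_x(|Y_0|\le rR/4)$ is bounded below, uniformly in large $R$ and $|x|\le R$. The process $Y$ has bounded jumps with mean $-rY_s/|Y_s|$. So $|Y_s|$ has drift at most $-3r/4$ outside a fixed ball, and for a small fixed $\kappa>0$
\[
\E\bigl[e^{\kappa|Y_{s+1}|}\mid Y_s\bigr]\le e^{-\kappa r/2}e^{\kappa|Y_s|}+C .
\]
On $\{|Y_0|\le rR/4\}$, iteration gives $\E[e^{\kappa|Y_R|}\mid Y_0]\le C$. Hence $X_{R^2+R}=Y_R$ lies in a fixed finite set with probability bounded below. From that set, the last part visits $0$ with probability bounded below. So a trial visits $0$ with probability at least some $p>0$.

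By Doob's inequality, the expected maximum of $|X_m|$ during a trial is at most $5R$. Choose $k$ with $(1-p)^k\le\eps/2$, and an integer $D$ with $5k/D\le\eps/2$. Make successive trials of sizes $R,DR,\dots,D^{k-1}R$, giving up if $|X_m|$ exceeds $D$ times the current size. We give up with probability at most $\eps/2$, and complete $k$ unsuccessful trials with probability at most $\eps/2$.
\end{proof}

\begin{lm}\label{round}
Let $\eta>0$. For all late terms of a subsequence, and every $x\in A_0\setminus\{0\}$, there are a strategy and a bounded stopping time $\sigma$ such that
\begin{equation}\label{weight}
\E_x\bigl[e^{I\sigma+h(X_\sigma)};\ \tau>\sigma\bigr]\le\eta .
\end{equation}
\end{lm}

\begin{proof}[Proof of Lemma~\ref{round}]
Put $\delta=\sqrt{2nI}$, and let $\n_U$ be the unit vector in the direction of $\1_U-\pi(U)\1_V$. These vectors are distinct. By~\eqref{asym},
\[
h_U(x)=(1+o(1))\langle\n_U,\delta x\rangle,
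\]
and by~\eqref{norm} there is a fixed $C_0$ with $\delta|x|\le C_0$ on $A_0$. Take $v$ from Lemma~\ref{drift} and pass to a subsequence along which $\delta v/(2I)\to w$. By~\eqref{asym},
\[
\langle\n_U,w\rangle\le-1\quad\text{for all }U\in\cT .
\]
If the law $\pi+v$ is used at every step and $\delta X_0\to z$, then by Donsker's theorem $\delta X_{\lfloor s/(2I)\rfloor}$ converges to a standard Brownian motion $\xi_s$ in $\M$ with drift $w$, started at $z$. Denote its law by $\P^w_z$.

Let $\cS_T$ be the event that $\max_{U\in\cT}\langle\n_U,\xi_s\rangle\ge0$ for all $s\le T$. For $U\in\cT$, the Cameron--Martin formula gives
\begin{equation}\label{CM}
\E^w_z\bigl[e^{T/2+\langle\n_U,\xi_T\rangle};\cS_T\bigr]
=e^{\langle\n_U,z\rangle+T(1+\langle\n_U,w\rangle)}\,\P_z^{w+\n_U}(\cS_T).
\end{equation}
This tends to $0$ as $T\to\infty$, uniformly in $|z|\le C_0$. That is clear if $\langle\n_U,w\rangle<-1$. Otherwise, under the drift $w+\n_U$, the process $\langle\n_U,\xi_s\rangle$ has zero drift, while for every other $U'\in\cT$
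\[
\langle\n_{U'},w+\n_U\rangle\le-1+\langle\n_{U'},\n_U\rangle<0 .
\]
So almost surely there is a time at which $\langle\n_{U'},\xi_s-\xi_0\rangle<-C_0$ for all $U'\in\cT$ at once, and the claim follows.

Fix $T$ so that the sum of~\eqref{CM} over $U\in\cT$ is at most $\eta/4$ for $|z|\le C_0$. Then fix $L>C_0$ so that
\begin{equation}\label{exit}
e^{T/2+L}\,\P_z^w\Bigl(\sup_{s\le T}|\xi_s|\ge L\Bigr)\le\eta/4\quad\text{for }|z|\le C_0 .
\end{equation}
The strategy has up to three stages, and $\sigma$ is the time at which it stops.

\begin{enumerate}
\item Use $\pi+v$ until $\delta|X_m|>L$, or $X_m\in-\cC$, or $m=\lfloor T/(2I)\rfloor$. Call the resulting shape $y$. If $\delta|y|>L$, stop.
\item Let $N=\lceil2L/(r\delta)\rceil$. For $N$ steps use $\pi+(y^\circ-y)/N$, which is one of the laws~\eqref{laws}. Call this stage \emph{accurate} if it ends within $\delta^{-2/3}$ of $y^\circ$. Stop unless it is accurate and $y^\circ=0$.
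\item Follow Lemma~\ref{home} with $R=\delta^{-2/3}$, until the shape is at $0$, leaves the ball of radius $MR$, or has used up its $MR^2$ steps.
\end{enumerate}

The last two stages take $o(1/I)$ steps, and $\delta|X_\sigma|\le L+2L/r+1$ for late terms. So for late terms $e^{I\sigma+h(X_\sigma)}\le C_2$, where $C_2$ depends only on $T$, $L$ and $r$. We use Lemma~\ref{home} with $\eps=\eta/(4C_2)$.

There are four contributions to~\eqref{weight}. By Chebyshev's inequality, the second stage is inaccurate with probability at most $N\delta^{4/3}$, which contributes $o(1)$. Failure in the third stage contributes at most $\eta/4$. Stopping after the first stage contributes at most $\eta/4+o(1)$, by~\eqref{exit}.

In the remaining case the first stage ran for its full time, staying outside $-\cC$ and inside the ball of radius $L/\delta$, and the second stage was accurate. By Lemma~\ref{proj},
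\[
e^{I\sigma+h(X_\sigma)}\le(1+o(1))\sum_{U\in\cT}e^{T/2+\langle\n_U,\delta y\rangle}.
\]
By the choice of $T$, this case contributes at most $\eta/4+o(1)$.

In the last two estimates we used the portmanteau theorem: the events concerned are closed, and the weights are bounded and continuous on them. The estimates are uniform over $x\in A_0$, because any sequence of points $\delta x$ has a convergent subsequence. The total is at most $3\eta/4+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{origin}]
For $I\le1$ the constant $C_1$ of Lemma~\ref{moment} depends only on $n$. Apply Lemma~\ref{round} with $\eta=1/(2C_1)$, and fix a late term of the subsequence.

A \emph{cycle} from $x\in A_0\setminus\{0\}$ consists of the strategy of Lemma~\ref{round}, followed by JSQ until the next visit to $A_0$. By Lemma~\ref{moment}, its length $\sigma'$ satisfies
\[
\E_xe^{I\sigma'}<\infty,\qquad \E_x\bigl[e^{I\sigma'};\tau>\sigma'\bigr]\le1/2 .
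\]
Repeating cycles until time $\tau$ and summing a geometric series, we get $\E_xe^{I\tau}<\infty$. From a point outside $A_0$, first use JSQ to reach $A_0$. Since $\sigma$ is bounded and $A_0$ is finite, these strategies use JSQ whenever the shape is outside a certain finite set $B$.

It remains to remove the dependence on the past. For $x\ne0$, let $F(x)\in[1,\infty)$ be the infimum of $\E_xe^{I\tau}$ over all strategies that use JSQ outside $B$, and let $F(0)=1$. Define a routing policy as follows. At $x\in B$, an item arriving at $S_i$ goes to a node $j\in S_i$ minimizing $F(x+\bar e_j)$. Outside $B$, use JSQ.

Conditioning on the first step of an arbitrary strategy in the infimum shows that, under this policy, $e^I\E_xF(X_1)\le F(x)$ for $x\ne0$. So $e^{Im}F(X_m)$ stopped at $\tau$ is a supermartingale, and $\E_xe^{I\tau}\le F(x)$. One more step gives $\E_0e^{I\tau}<\infty$. Lemma~\ref{tail} with $A=\{0\}$ now gives the tail bound, and Theorem~\ref{lower} gives $\max_Pc(P)=I$.
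\end{proof}

\subsection{Proof of Theorem~\ref{local}}\label{s:local}

Fix $\alpha\in(0,n-3)$. In this section $\eps$ is the parameter of Example~\ref{bip} and is small. Constants depend only on $n$ and $\alpha$, and not on the policy.

For an edge $e=\{j,k\}$ with $j\in V_-$ and $k\in V_+$, put
\[
d_e(x)=x_j-x_k\in\Z,\qquad D_ef(x)=f(x+\bar e_k)-f(x+\bar e_j).
\]
A local policy is a family of functions $r_e:\Z\to[0,n^{-2}]$. Here $r_e(d_e(x))$ is the probability that the next item arrives at $e$ and is stored at $k$. The operator $\cL f(x)=\E_xf(X_1)-f(x)$ has the form
\begin{equation}\label{gen}
\cL=\cL_0+\sum_{e\in\cE}\bigl(r_e(d_e)-\eps\bigr)D_e,\qquad
\cL_0f(x)=\frac1n\sum_{j\in V}\bigl(f(x+\bar e_j)-f(x)\bigr).
\end{equation}

The term $r_eD_e$ decreases $|x|$ only when $d_e>0$. If $r_e$ has large total mass at small positive arguments, then $d_e$ can hardly rise past them (Lemma~\ref{barrier}). If it has little mass at the positive arguments that remain accessible, then it does little to help the shape find a point in dimension $n-1\ge3$ (Lemma~\ref{radial}). Write
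\[
\Pi_e(z)=\prod_{1\le i\le z}(1+r_e(i)).
\]

\begin{lm}\label{barrier}
For each edge $e$ and integer $p\in[2,1/\eps]$ there is a function $\Phi_e\ge0$ on $\cM$, equal to $0$ where $d_e\le-1/\eps$ and at least $1$ where $d_e\ge p$, such that
\[
\cL\Phi_e\le\frac{C\eps}{p\,\Pi_e(p/2)}-c\eps^2\Phi_e\quad\text{on }\{d_e<p\}.
\]
\end{lm}

\begin{proof}[Proof of Lemma~\ref{barrier}]
Let $\varphi(z)=(1+\eps z)^+$ for $z\le0$, and $\varphi(z)=(1-4n^2\eps)^z\,\Pi_e(z)$ for $z\ge0$. Put $G(z)=\sum_{i<z}\varphi(i)$. By~\eqref{gen}, when $d_e=z$, it increases by $1$ with probability at most $1/n+n\eps$. It decreases by $1$ with probability at least
\[
1/n-n\eps+r_e(z)\ge(1/n-n\eps)(1+r_e(z)).
\]
Here we use that the graph is bipartite: the terms $r_{e'}$ of the other edges only lower the first probability and raise the second. Hence
\[
\cL(G\circ d_e)\le\Bigl(\frac1n+n\eps\Bigr)\varphi(z)-\Bigl(\frac1n-n\eps\Bigr)(1+r_e(z))\varphi(z-1).
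\]
For $z\le0$ the right side is at most $C\eps$, and $G(z)\le C/\eps$. For $1\le z\le1/\eps$ it is at most $-\eps\varphi(z)$. In that range $\varphi(i)\le C\varphi(z)$ for all $i\le z$, so $G(z)\le C\varphi(z)/\eps$. In both cases
\[
\cL(G\circ d_e)\le C\eps-c\eps^2G(z).
\]
Finally, $G(p)\ge c\,p\,\Pi_e(p/2)$. Take $\Phi_e=G(d_e)/G(p)$.
\end{proof}

\begin{lm}\label{radial}
There are constants $\theta\in(0,1)$ and $p_0\ge2$ with the following property. Let the integer $p$ and the number $\rho$ satisfy
\begin{equation}\label{scales}
p\ge p_0,\qquad p/\theta\le\rho\le\theta/\eps,
\end{equation}
and suppose that every edge $e$ satisfies
\begin{equation}\label{small}
\sum_{p<i\le3\rho}r_e(i)\le\theta^2 .
\end{equation}
Then there is a finitely supported $\Phi_0\ge0$ on $\cM$, with $\Phi_0(0)=1$, such that
\[
\cL\Phi_0\le\rho^{-2}\bigl(C(p/\rho)^\alpha-c\,\Phi_0\bigr)\quad\text{on }\{\Phi_0<1\}.
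\]
\end{lm}

\begin{proof}[Proof of Lemma~\ref{radial}]
Let $x^*=p\sum_{j\in V_-}\bar e_j$, so that $d_e(x^*)=p$ for all $e$ and $|x^*|\asymp p$. Write $y=x-x^*$ and $\zeta_e=d_e(y)$. Put
\[
k_e(\zeta)=\sum_{0<i<\zeta}(\zeta-i)\,i\,r_e(p+i).
\]
The second difference of $k_e$ at $\zeta$ is $\zeta^+r_e(p+\zeta)$. By~\eqref{small}, for $|\zeta|\le2\rho$ we have $0\le k_e(\zeta)\le\theta^2\zeta^2$ and $0\le k_e(\zeta+1)-k_e(\zeta)\le\theta^2|\zeta|$. For $0<|y|\le\rho+1$ define
\[
f=|y|^{-\alpha}+\theta\,y(V_-)\,|y|^{-\alpha-1}-2\alpha n\,|y|^{-\alpha-2}\sum_ek_e(\zeta_e).
\]
Then $f=(1+O(\theta))|y|^{-\alpha}$. Here and below, the constants in $O(\cdot)$ do not depend on $\theta$.

Suppose that $\theta^{-2}\le|y|\le\rho$. The one-step increments of $f$ are $O(|y|^{-\alpha-1})$. Since $\eps|y|\le\theta$, the terms $\eps D_ef$ in~\eqref{gen} are $O(\theta|y|^{-\alpha-2})$. To second order, $\cL_0$ is $1/(2n)$ times the Laplacian of the $(n-1)$-dimensional space $\M$. Also $\cL_0$ applied to $k_e(\zeta_e)$ gives exactly $\zeta_e^+r_e(d_e)/n$. Taylor's formula and the product rule therefore give
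\[
\cL_0f=|y|^{-\alpha-2}\Bigl(-\frac{\alpha(n-3-\alpha)}{2n}-2\alpha\sum_e\zeta_e^+r_e(d_e)+O(\theta)\Bigr).
\]
Next, $D_e|y|^2=-2\zeta_e$ and $D_e\,y(V_-)=-1$. The first identity implies $D_e|y|^{-s}=s\zeta_e|y|^{-s-2}(1+O(1/|y|))$ for each fixed $s>0$. Thus
\[
D_ef=(\alpha+O(\theta))\,\zeta_e|y|^{-\alpha-2}-\theta(1+O(\theta))|y|^{-\alpha-1}\le2\alpha\zeta_e^+|y|^{-\alpha-2}
\]
for small $\theta$. In~\eqref{gen} the terms containing $r_e$ now cancel. Fixing $\theta$ small enough, we get
\begin{equation}\label{super}
\cL f\le-c|y|^{-\alpha-2}\qquad(\theta^{-2}\le|y|\le\rho).
\end{equation}

Fix a convex $C^2$ function $\chi$ with $\chi(z)=0$ for $z\le2$ and $\chi(z)=z-3$ for $z\ge4$. Let $\Psi=\chi(\rho^\alpha f)$ for $0<|y|\le\rho+1$. This vanishes when $|y|\ge\rho-1$, and we extend it by $0$ to larger $|y|$. The second derivative of $\chi$ contributes only where $|y|\asymp\rho$, and there the increments of $\rho^\alpha f$ are $O(1/\rho)$. So in the annulus of~\eqref{super},
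\[
\cL\Psi\le\chi'(\rho^\alpha f)\,\rho^\alpha\cL f+C\rho^{-2}\le\rho^{-2}(C-c\Psi).
\]
For the last inequality, note that $\chi'(\rho^\alpha f)=1$ unless $\Psi\le1$. For $|y|>\rho$ we have $\cL\Psi=\Psi=0$.

At $x=0$ the value of $\Psi$ is of order $(\rho/p)^\alpha$, provided that $\theta$ was fixed small enough. Let $\Phi_0$ be $\Psi$ divided by this value, and set $\Phi_0(x^*)=1$. If $\Phi_0(x)<1$, then $|y|\ge cp$, which exceeds $\theta^{-2}$ when $p_0$ is large. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}]
Let $P$ be a local policy and let $p,\rho$ satisfy~\eqref{scales}. Let $\cE_1\subset\cE$ be such that~\eqref{small} holds for every $e\notin\cE_1$. Modify $P$ by setting $r_e(i)=0$ for $e\in\cE_1$ and $i>p$, and take $\Phi_0$ from Lemma~\ref{radial} for the modified policy. Put
\[
\Phi=\Phi_0+\sum_{e\in\cE_1}\Phi_e .
\]
On $\{\Phi<1\}$ we have $d_e<p$ for all $e\in\cE_1$, so the two policies agree there. By Lemmas~\ref{barrier} and~\ref{radial}, there is a constant $c_1>0$ such that on this set
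\[
\cL\Phi\le\kappa-c_1\eps^2\Phi,\qquad\text{where }\ 
\kappa=\frac{C}{\rho^{2}}\Bigl(\frac p\rho\Bigr)^\alpha+\sum_{e\in\cE_1}\frac{C\eps}{p\,\Pi_e(p/2)} .
\]

Suppose that $\kappa\le c_1\eps^2$, and let $\Gamma=(1-\Phi)^+$. Then $\E_x\Gamma(X_1)\ge(1-\kappa)\Gamma(x)$ for all $x$. Also $0\le\Gamma\le1$ and $\Gamma(0)=0$. If $x$ is a large negative integer multiple of $x^*$, then $\Gamma(x)=1$, and so
\[
\P_x(\tau>m)\ge\E_x[\Gamma(X_m);\tau>m]\ge(1-\kappa)^m .
\]
We have shown that
\begin{equation}\label{crit}
\kappa\le c_1\eps^2\quad\Longrightarrow\quad c(P)\le2\kappa .
\end{equation}

For part (ii), note that JSQ has $r_e(i)=n^{-2}$ for $i\ge1$. Take $\cE_1=\cE$, $\rho=\theta/\eps$ and $p=\lceil\log^2\eps\rceil$. Then $\Pi_e(p/2)$ grows faster than any power of $1/\eps$, and~\eqref{crit} gives
\[
c(\mathrm{JSQ})=O\bigl(\eps^{2+\alpha}|\log\eps|^{2\alpha}\bigr).
\]
Since $I\asymp\eps^2$ and $\alpha<n-3$ is arbitrary, (ii) follows.

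For part (i), suppose that there are local policies with $c(P)\ge c_2\eps^2$ along a sequence $\eps\to0$, for some $c_2>0$. Pass to a subsequence along which the limits
\[
M_e(q)=\lim\sum_{1\le i\le q/\eps}r_e(i)\in[0,\infty]
\]
exist for all $e\in\cE$ and all $q\in\{2^{-k}:k\ge1\}$. Let $\cE_1$ consist of the edges with $M_e(q)=\infty$ for all such $q$. For the other edges, $M_e(q)$ decreases to a finite limit as $q\downarrow0$. So there is a dyadic $q_0\le\theta$ with $M_e(q_0)<\infty$ and $M_e(q_0)-M_e(q)<\theta^2$ for all $e\notin\cE_1$ and all dyadic $q<q_0$.

For a dyadic $q<\theta q_0/6$, take $\rho=q_0/(3\eps)$ and $p=\lceil q/\eps\rceil$. For late terms, \eqref{scales} holds, and~\eqref{small} holds for $e\notin\cE_1$. For $e\in\cE_1$ we have $\Pi_e(p/2)\to\infty$. Hence
\[
\limsup\kappa/\eps^2\le Cq_0^{-2-\alpha}q^\alpha .
\]
Choose $q$ so that the right side is less than $\min(c_1,c_2/2)$. Then~\eqref{crit} contradicts $c(P)\ge c_2\eps^2$. As $I\asymp\eps^2$, this proves (i).
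\end{proof}

\end{document}
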